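# On projection algorithms for computerized tomography: regularity without interior points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex feasibility problem of finding an $L^2$ function with values in $[0,1]$ and prescribed integrals over the translates of finitely many subspaces. On a smooth convex domain of positive curvature, in any dimension, a consistent problem of this kind is linearly regular if and only if some solution is bounded away from $0$ and $1$. Projection algorithms with intermittent control and nondegenerate parameters then converge linearly, although no constraint set has an interior point. For commuting marginals, the same condition gives an error bound independent of the size of the problem. Finally, for X-ray data we show that these algorithms converge in norm for all consistent data and all support constraints if and only if no direction lies outside the span of three others.

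**Key words.** computerized tomography, convex feasibility problem, error bound, linear convergence, linear regularity, projection algorithm, Slater point

## 1. Introduction, preliminaries, and notation

The best-known application of projection algorithms is the reconstruction of an image from finitely many radiographs. Its continuous model is the following.

> Let $\Omega\subseteq\mathbb R^d$ be nonempty, bounded, open, and convex, and let $X=L^2(\Omega)$. Let $V_1,\dots,V_N$ be nonzero subspaces of $\mathbb R^d$, the *views*, and let $E_if(x)$ be the mean of $f$ over the slice $(x+V_i)\cap\Omega$. Given an *image* $\bar f$ in
> $$C_0:=\{f\in X:0\le f\le1\},$$
> put $C_i:=\{f\in X:E_if=E_i\bar f\}$. *Find a point in $C:=C_0\cap C_1\cap\dots\cap C_N$.*

Lines give the X-ray transform and hyperplanes the Radon transform. The projections are explicit: $P_0$ truncates, and $P_if=f-E_i(f-\bar f)$. Applying them cyclically gives constrained ART [10], an instance of the method of convex projections [19]. Three lines of work bear on the quality of convergence.

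**I. The general theory.** Bauschke and Borwein [1] call $(C_0,\dots,C_N)$ *linearly regular* if, for some $\kappa$,
$$d(f,C)\le\kappa\max_i d(f,C_i)\quad\text{for all }f\in X,$$
and *boundedly linearly regular* if such an estimate holds on every bounded set. They prove that this yields linear convergence for a large class of algorithms. Their sufficient conditions involve (relative) interior points, subspaces, or, through Hoffman's theorem [13], polyhedra. None covers the problem above when some view is a proper subspace.

**II. Tomography without bounds.** If $C_0$ is omitted, regularity means that the ranges of the $E_i$ have a closed sum [1, Thm. 5.19]; compare [17]. Closedness is known in the plane [11, 16] and, under a curvature condition, for X-rays in $\mathbb R^3$ [4]; see also [18]. Boman [4] showed that it can fail on a smooth convex domain.

**III. Bounds without regularity.** Cyclic projections may converge only weakly. This was discovered by Hundal [14], and [3] contains recent variants. Positive results cover certain problems with finitely many equations [6] and sets with a weak form of symmetry [5]. They give no rate for tomography.

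Our aim is to determine when the general theory applies to this problem, and what remains when it does not.

A *Slater point with margin $\delta>0$* is a function $\hat f\in C$ with $\delta\le\hat f\le1-\delta$ almost everywhere. It is not an interior point of $C_0$, and it need not equal $\bar f$. We call $\Omega$ *round*, with constant $R$, if $\Omega=\{\varphi<0\}$ for a $1$-strongly convex function $\varphi$ with $R$-Lipschitz gradient. Every bounded convex domain with $C^2$ boundary and positive principal curvatures is round: take a multiple of $\text{gauge}^2-1$.

**THEOREM 1.1.** *Suppose $\Omega$ is round. Then, for any views and any image, the following conditions are equivalent.*

(i) *There is a Slater point.*

(ii) *$(C_0,\dots,C_N)$ is linearly regular.*

(iii) *$(C_0,\dots,C_N)$ is boundedly linearly regular.*

(iv) *For $T:=P_N\cdots P_1P_0$, there are $M$ and $\beta<1$ with $d(T^nf,C)\le M\beta^nd(f,C)$ for all $f\in C_0$ and all $n$.*

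*Under* (i), *the constant $\kappa$ depends only on $R$, the views, and the margin.*

We use the scheme of [1] with constant sets:
$$x^{(n+1)}=\sum_{i=0}^N\lambda_i^{(n)}\Big[(1-\alpha_i^{(n)})\mathrm{Id}+\alpha_i^{(n)}P_i\Big]x^{(n)}.\tag{$*$}$$
The weights are nonnegative with sum $1$, and $i$ is *active* at $n$ if $\lambda_i^{(n)}>0$. We call the parameters *standard* if there are $\epsilon>0$ and $p$ such that active indices satisfy $\lambda_i^{(n)}\ge\epsilon$ and $\epsilon\le\alpha_i^{(n)}\le2-\epsilon$, and each index is active at least once in any $p$ consecutive steps.

**THEOREM 1.2.** *Suppose the views are distinct lines $\mathbb Rv_1,\dots,\mathbb Rv_N$, and fix standard parameters. For measurable $D\subseteq\Omega$, replace $C_0$ by $\{f:0\le f\le1_D\}$. Then the following conditions are equivalent.*

(i) *The scheme $(*)$ converges in norm for every $D$, every image, and every starting point.*

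(ii) *No $v_l$ lies outside the span of three other directions.*

*If* (ii) *fails and $N=4$, then norm convergence already fails for some problem with $D=\Omega$.*

Thus four X-rays of a ball in $\mathbb R^3$, exactly three of them coplanar, suffice to produce Hundal's phenomenon.

In §2 we isolate the property of the views on which Theorem 1.1 rests. Section 3 provides two decompositions of bounded sequences. Theorem 1.1 is proved in §4, and §5 collects consequences. Theorem 1.2 is proved in §6.

We finish this section with notation and the results of [1] that we need. For $I\subseteq\{1,\dots,N\}$, put $V_I:=\sum_{i\in I}V_i$ and $I+k:=I\cup\{k\}$. Functions on $\Omega$ are extended by zero, and $\|\cdot\|$ is the $L^2$ norm. An integrable function is a *ghost for $V_i$* if its integral over almost every translate of $V_i$ vanishes.

**FACTS 1.3** ([1, Thm. 2.16, Lem. 3.2, Thms. 3.20 and 5.7]). *Suppose the parameters are standard.*

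(i) *The sequence $(x^{(n)})$ is Fejér monotone: $\|x^{(n)}-g\|$ is nonincreasing for every $g\in C$. It converges weakly to a point of $C$, and $d(x^{(n)},C_i)\to0$ for every $i$. It converges in norm if some subsequence does.*

(ii) *If the sets are linearly regular, then it converges linearly, at a rate independent of $x^{(0)}$.*

## 2. Spreading families

**Setting.** Let $(\Omega,\mu)$ be any finite measure space, and let $\mathcal F_1,\dots,\mathcal F_N$ be sub-$\sigma$-algebras containing the null sets. Let $E_I$ be the conditional expectation onto $\mathcal F_I:=\bigcap_{i\in I}\mathcal F_i$, with $E_i:=E_{\{i\}}$ and $E_\emptyset:=\mathrm{Id}$. The sets $C_i$ and Slater points are defined as before. In tomography, $\mathcal F_i$ consists of the unions of slices parallel to $V_i$. Since slices are convex, $E_I$ is then the mean over slices parallel to $V_I$.

**DEFINITION 2.1.** Let $m(t)\to0$ as $t\to0$. The family $(\mathcal F_i)$ is *spreading with modulus $m$* if
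$$\int|fg|\le m(t)\|f\|\,\|g\|$$
whenever $I\neq\emptyset$, $k\notin I$, $f\in L^2(\mathcal F_I)$, $g\in L^2(\mathcal F_k)$, and $E_{I+k}1_{\{f\ne0\}}\le t$.

We use this as follows. Let $0\le\rho\in L^1$ and $\rho_I:=E_I\rho$. The set $S=\{\rho_I>K\rho_{I+k}\}$ belongs to $\mathcal F_I$, and $E_{I+k}1_S\le1/K$ by Markov's inequality. Hence
$$\int_{\{\rho_I>K\rho_{I+k}\}}\sqrt{\rho_I\rho_k}\le m(1/K)\int\rho.\tag{2.1}$$

**EXAMPLE 2.2** (first prototype). If the $E_i$ commute, then the family is spreading with $m(t)=\sqrt t$. Indeed, $S=\{f\neq0\}$ satisfies $E_k1_S=E_kE_I1_S=E_{I+k}1_S\le t$, so $\int_Sg^2\le t\|g\|^2$.

**PROPOSITION 2.3** (second prototype). *Any views of a round domain form a spreading family, with a modulus depending only on $R$ and the views.*

*Proof.* Nonempty slices, translates, and dilates of a round domain are round with the same $R$. We may work on each slice parallel to $V_{I+k}$ and then integrate, using the Cauchy–Schwarz inequality. So assume that $V:=V_I$ and $W:=V_k$ span $\mathbb R^d$. Assume also that $\Omega$ is *normalized*, meaning $\min\varphi=\varphi(0)=-1$. Then $\Omega$ lies between the balls about $0$ of radii $\sqrt{2/R}$ and $\sqrt2$.

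Put $\varphi_V(x):=\min_{x+V}\varphi$ and $U_V(\varepsilon):=\{x\in\Omega:\varphi_V(x)>-\varepsilon\}$. Let $\varepsilon\le1/2$. On $U_V(\varepsilon)$ we have
$$|P_V\nabla\varphi|^2\le2R(\varphi-\varphi_V)\le2R\varepsilon,\qquad|\nabla\varphi|^2\ge2(\varphi+1)\ge1.$$
Since $V+W=\mathbb R^d$, there is $\varepsilon_0=\varepsilon_0(R,V,W)>0$ with $U_V(\varepsilon_0)\cap U_W(\varepsilon_0)=\emptyset$.

Let $\varepsilon<\varepsilon_0$. On a $W$-slice that meets $U_V(\varepsilon)$, the minimum of $\varphi$ is therefore at most $-\varepsilon_0$. Shrink this slice towards the minimizer by the factor $1-\varepsilon/\varepsilon_0$. The result lies in $\{\varphi\le-\varepsilon\}$ and so misses $U_V(\varepsilon)$. Consequently $E_k1_{U_V(\varepsilon)}\le d\varepsilon/\varepsilon_0$, and
$$\int_{U_V(\varepsilon)}|fg|\le\sqrt{d\varepsilon/\varepsilon_0}\,\|f\|\,\|g\|.$$
The same bound holds on $U_W(\varepsilon)$.

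Outside these two sets, the slices parallel to $V$ and to $W$ contain balls of radius $\sqrt{2\varepsilon/R}$. Moreover, $x\mapsto(P_{V^\perp}x,P_{W^\perp}x)$ is onto $V^\perp\times W^\perp$, so it carries Lebesgue measure on $\Omega$ to a measure with bounded density. The rest of the integral is thus
$$O(\varepsilon^{-d})\|f\|_1\|g\|_1=O(\varepsilon^{-d}\sqrt t)\|f\|\,\|g\|.$$
For small $t$, take $\varepsilon=t^{1/(2d+1)}$. ∎

## 3. Two useful tools: Concentration and oscillation

A bounded sequence in $L^p$ can lose compactness by concentrating or by oscillating. We sort each effect according to the views along which it is absent. The first decomposition is related to Kadec–Pełczyński splitting and the second to Hoeffding's decomposition.

**Setting.** Let $p\in\{1,2\}$. Fix a free ultrafilter on $\mathbb N$ and write $\operatorname{Lim}$ for limits along it. Let $\mathcal L^p$ be the space of bounded sequences in $L^p(\mathbb R^d)$, normed by $\operatorname{Lim}\|u_n\|_p$, modulo null sequences. With the termwise order, $\mathcal L^p$ is isometrically lattice isomorphic to $L^p$ of some measure space [12]. We may therefore speak of supports of its elements.

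Let $\Omega_n$ be normalized round domains with a common $R$. Let $\mathcal R_i\subseteq\mathcal L^p$ be the closed sublattice of classes $[u_n]$ with $u_n\in L^p(\Omega_n,\mathcal F_i)$.

**LEMMA 3.1** (concentration). *Let $a_i=[a_{i,n}]\in\mathcal R_i$ for $i=1,\dots,N$. Put $\rho_n:=\sum_i|a_{i,n}|^p$ and $b_I:=[(E_I\rho_n)^{1/p}]$. Then there are operators $Y_I$ $(I\ne\emptyset)$, each a multiplication by the indicator of a subset of $\operatorname{supp}b_I$, such that*
$$\sum_IY_Ia_i=a_i,\qquad Y_Ia_i\in\mathcal R_i,\qquad Y_Ia_i=0\ \text{ if }i\notin I.$$

*Proof.* Put $G_I:=\operatorname{supp}b_\emptyset\cap\operatorname{supp}b_I$. We claim that $G_I=\bigcap_{i\in I}G_i$.

If $i\in I$, then the set $\{E_i\rho_n<tE_I\rho_n\}$ belongs to $\mathcal F_i$, so the integral of $\rho_n$ over it is at most $t\int\rho_n$. Hence $\min(b_\emptyset,b_I)\le t^{-1/p}b_i$, up to an error whose norm tends to $0$ with $t$. This gives $G_I\subseteq G_i$.

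By (2.1), $\min(b_I,b_k)\le K^{1/p}b_{I+k}$, up to an error whose norm tends to $0$ as $K\to\infty$. This gives $G_I\cap G_k\subseteq G_{I+k}$, and the claim follows.

Let $Y_I$ multiply by the indicator of $G_I\setminus\bigcup_{k\notin I}G_k$. Since $|a_i|\le\min(b_\emptyset,b_i)$, the support of $a_i$ lies in $G_i$. This yields the first and third assertions. For $i\in I$,
$$Y_Ia_i=\sum_{J\supseteq I}(-1)^{|J\setminus I|}1_{G_J}a_i.$$
Here $1_{G_J}a_i$ is the limit, as $K\to\infty$, of the truncations of $a_i$ at $\pm Kb_J$. These lie in $\mathcal R_i$ because $b_J\in\mathcal R_i$. ∎

Let $\mathcal B^p\subseteq\mathcal L^p$ be the closure of the classes of uniformly bounded sequences with a common bounded support. Let $H_i^t$ be convolution with the Gaussian measure on $V_i$ whose Fourier transform is $\exp(-t|P_{V_i}\xi|^2)$.

**LEMMA 3.2** (oscillation). *As $t\downarrow0$, the operators $H_i^t$ converge strongly on $\mathcal B^p$ to projections $M_i$. These commute with one another, with translations, and with multiplication by any fixed $\phi\in L^\infty$. The projections*
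$$Z_I:=\prod_{i\in I}M_i\prod_{k\notin I}(\mathrm{Id}-M_k)$$
*sum to the identity and have the following properties.*

(i) *If $V_I=\mathbb R^d$, then $Z_Iu$ is the class of a constant sequence. It is $0$ if $u$ is represented by a weakly null sequence with a common bounded support.*

(ii) *If $u\in\mathcal R_i\cap\mathcal B^p$, then $Z_Iu\in\mathcal R_i$, and $Z_Iu=0$ unless $i\in I$.*

*Proof.* On $\mathcal L^2$, the $H_i^t$ are positive self-adjoint contractions that increase as $t\downarrow0$, so they converge strongly. For a uniformly bounded sequence with bounded support, the Gaussian tails are uniformly small, so convergence holds in $\mathcal L^1$ too. It extends to $\mathcal B^p$ by density. The limits are projections because $H_i^tH_i^t=H_i^{2t}$. They commute with $\phi$ because translation is continuous in $L^p_{\rm loc}$. The other commutation relations are inherited from the $H_i^t$.

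(i): The operator $\prod_{i\in I}H_i^t$ is convolution with a Gaussian density on $\mathbb R^d$, and so is compact on functions supported in a fixed bounded set. The constant classes form a closed subspace invariant under every $M_k$.

(ii): By truncation, we may assume $u_n=1_{\Omega_n}\tilde u_n$, where the $\tilde u_n$ are uniformly bounded and $V_i$-invariant on $\mathbb R^d$. Translation is continuous on the functions $1_{\Omega_n}$, uniformly in $n$. Hence
$$\sup_n\|H_j^tu_n-1_{\Omega_n}H_j^t\tilde u_n\|_p\to0\quad\text{as }t\to0.$$
The function $H_j^t\tilde u_n$ is $V_i$-invariant, and it equals $\tilde u_n$ if $j=i$. So $M_ju\in\mathcal R_i$ and $M_iu=u$. ∎

## 4. Guaranteeing linear convergence: Slater points

**The problem without bounds.** We first extend the closedness results mentioned in §1 to arbitrary dimensions and views. A *relation* is a tuple $s=(s_i)$ with $s_i\in L^p(\mathcal F_i)$ and $\sum_is_i=0$. Tuples are normed by $\|a\|_p^p=\sum_i\|a_i\|_p^p$.

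**THEOREM 4.1.** *Suppose $\Omega$ is round and $p\in\{1,2\}$. Then there is $\Gamma$, depending only on $R$ and the views, such that every tuple $a$ with $a_i\in L^p(\mathcal F_i)$ satisfies*
$$\inf\{\|a-s\|_p:s\text{ a relation}\}\le\Gamma\Big\|\sum_ia_i\Big\|_p.$$

*Proof.* We use induction on $d$.

*Case 1: The views span a proper subspace $V$.* By density, assume that the $a_i$ are uniformly continuous. Let $\varepsilon>0$. On each slice parallel to $V$, the induction hypothesis gives a relation $s$ with
$$\|a-s\|_p^p<\Gamma^p\Big\|\sum_ia_i\Big\|_p^p+\varepsilon,$$
the norms being taken on that slice. After a slight dilation, $s$ is defined on a neighbourhood of the closed slice. Its translates then satisfy the same inequality on all nearby slices. Patch these relations along a countable Borel partition of $P_{V^\perp}\Omega$, integrate, and let $\varepsilon\to0$.

*Case 2: The views span $\mathbb R^d$.* If there were no $\Gamma$, we would find normalized domains $\Omega_n$ and bounded tuples $a_n$, at distance $1$ from the relations, whose sums tend to $0$. Let $\mathcal S$ be the closed space of classes of sequences of relations. We reach a contradiction by showing that every $a\in\prod_i\mathcal R_i$ with $\sum_ia_i=0$ belongs to $\mathcal S$.

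By Case 1, this is true if $a_i=0$ outside some $I$ with $V_I\ne\mathbb R^d$. In general, write $a=\sum_IY_Ia$. Each term lies in $\prod_i\mathcal R_i$ and has sum zero, so only the terms with $V_I=\mathbb R^d$ remain. For these, the functions $E_I\rho_n$ are uniformly bounded constants on $\Omega_n$, so the components of $Y_Ia$ lie in $\mathcal B^p$. Decompose once more, using the $Z_J$. By Lemma 3.2, we are left with a constant tuple $s$.

The domains $\Omega_n$ converge along the ultrafilter to a convex domain $\Omega_\infty\ni0$, and $s$ is a relation on $\Omega_\infty$. If $\lambda<1$, then $s(\lambda\,\cdot)1_{\Omega_n}$ is a relation on $\Omega_n$ for all $n$ in a set of the ultrafilter. Letting $\lambda\uparrow1$ gives $s\in\mathcal S$. ∎

The tuple $(E_ih)_i$ is orthogonal to all relations. For $p=2$, we thus obtain, with $\gamma=1/\Gamma$,
$$\Big\|\sum_iE_ih\Big\|\ge\gamma\Big(\sum_i\|E_ih\|^2\Big)^{1/2}\quad\text{for all }h\in X.\tag{4.1}$$

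**Sufficiency.** A Slater point naturally gives an $L^1$ estimate; compare the duality argument for two marginals in [15]. We turn it into an $L^2$ estimate by inserting weights that are constant on slices of decreasing dimension.

**THEOREM 4.2.** *In the setting of §2, suppose the family is spreading with modulus $m$ and satisfies* (4.1) *for some $\gamma>0$. If there is a Slater point $\hat f$ with margin $\delta$, then $(C_0,\dots,C_N)$ is linearly regular, with $\kappa$ depending only on $N$, $m$, $\gamma$, and $\delta$.*

*Proof.* For $u\in C_0$, put
$$h:=u-\hat f,\quad a_i:=E_ih,\quad w:=\sum_ia_i,\quad\rho:=\sum_ia_i^2,\quad r=r(u):=\Big(\int\rho\Big)^{1/2}.$$
Thus $r^2=\sum_{i\ge1}d^2(u,C_i)$. Suppose $r>0$, so that the gradient of $r$ at $u$ is $w/r$. Descent is blocked on
$$B:=\{w>0,\ u=0\}\cup\{w<0,\ u=1\}.$$
Put $e:=\|w1_{\Omega\setminus B}\|$.

*Step 1: $e\ge\theta r$ for some $\theta=\theta(N,m,\gamma,\delta)>0$.* We have $wh\le-\delta|w|$ on $B$, and $|h|\le1-\delta$ everywhere. Hence
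$$\delta|w|\le-wh+|w|1_{\Omega\setminus B}.\tag{4.2}$$
Let $I\ne\emptyset$ and $K\ge1$, and define
$$q_I:=\int\sqrt{\rho_I}\,|w|,\qquad S:=\bigcap_{k\notin I}\{\rho_I>K\rho_{I+k}\},\qquad\omega:=\sqrt{\rho_I}\,1_S,$$
with $S=\Omega$ if $|I|=N$. The weight $\omega$ is $\mathcal F_I$-measurable, and $\|\omega\|\le r$.

For $i\in I$, we have $\int\omega a_ih=\int\omega a_i^2\ge0$. For $k\notin I$, we have $|a_k|\le\sqrt{\rho_k}$, so (2.1) gives $|\int\omega a_kh|\le m(1/K)r^2$. Multiply (4.2) by $\omega$ and integrate. Outside $S$, use $\sqrt{\rho_I}\le\sqrt K\sum_{k\notin I}\sqrt{\rho_{I+k}}$. Altogether,
$$q_I\le\frac{re+(N-|I|)\,m(1/K)\,r^2}{\delta}+\sqrt K\sum_{k\notin I}q_{I+k}.\tag{4.3}$$

Put $\eta_1:=\gamma^2/N$. Given $\eta_j$, choose $K_j\ge1$ with $Nm(1/K_j)\le\delta\eta_j/3$, and put $\eta_{j+1}:=\eta_j/(3N\sqrt{K_j})$. Let $\theta:=\delta\eta_N/3$. If $e<\theta r$, then (4.3) with $K=K_{|I|}$ and downward induction on $|I|$ give $q_I<\eta_{|I|}r^2$ for all $I\neq\emptyset$. But then (4.1) yields the contradiction
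$$\gamma^2r^2\le\|w\|^2\le\sum_i\int|a_i||w|\le\sum_iq_{\{i\}}<\gamma^2r^2.$$

*Step 2: The error bound.* Given $u_0\in C_0$, let $u$ minimize $r(u)+\frac\theta2\|u-u_0\|$ over the weakly compact set $C_0$. Suppose $r(u)>0$. By dominated convergence,
$$\frac{P_0(u-sw)-u}{s}\to-w1_{\Omega\setminus B}\quad\text{as }s\downarrow0.$$
Along this path, the objective has upper right derivative at most $-e^2/r+\theta e/2$. By Step 1 this is negative, which is impossible. So $u\in C$, and $d(u_0,C)\le2r(u_0)/\theta$. Taking $u_0=P_0f$ for $f\in X$, we obtain linear regularity with $\kappa=1+4\sqrt N/\theta$. ∎

**Necessity.**

**THEOREM 4.3.** *Suppose $\Omega$ is round and $d(u,C)\le\kappa\max_id(u,C_i)$ for all $u\in C_0$. Then there is a Slater point.*

*Proof.* Write $\ell(f):=\min(f,1-f)$.

*Step 1: For every $I\ne\emptyset$ and $t\in\,]0,1[$, there is $g\in C_0\cap\bigcap_{i\in I}C_i$ such that*
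$$E_I1_{\{\ell(g)<t/4\}}\le4\kappa^2t.\tag{4.4}$$
Let $S\in\mathcal F_I$ have positive measure. Choose $\xi$ orthogonal to no view, and let $T_n$ be the set where the fractional part of $n\langle\xi,x\rangle$ is less than $t$. Put
$$u_n:=\bar f+1_{S\cap T_n}(\tfrac12-\bar f)\in C_0.$$
The Riemann–Lebesgue lemma on each slice, with dominated convergence, gives $\lim d(u_n,C_i)\le\frac t2|S|^{1/2}$. Hence $g_n:=P_Cu_n$ satisfies $\limsup\|g_n-u_n\|\le\frac{\kappa t}2|S|^{1/2}$.

Pass to a subsequence with $g_n\rightharpoonup g\in C$, and let $A:=S\cap\{\ell(g)<t/4\}$. The function $\ell$ is concave, $\ell(g_n)\ge0$, and $u_n=\frac12$ on $A\cap T_n$. Therefore
$$\frac t4|A|\ge\int_A\ell(g)\ge\limsup\int_{A\cap T_n}\ell(g_n)\ge\frac t2|A|-(t|A|)^{1/2}\,\frac{\kappa t}2|S|^{1/2}.$$
So $|A|\le4\kappa^2t|S|$. Hence (4.4) holds on an $\mathcal F_I$-measurable subset of $S$ of positive measure. Exhaust $\Omega$ by countably many disjoint such sets and patch the corresponding functions $g$. Patching along $\mathcal F_I$ preserves membership in $C_0$ and in $C_i$ for $i\in I$.

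*Step 2.* Suppose there is no Slater point. Strictly separate the weakly compact set $\{1/n\le f\le1-1/n\}$ from $C_1\cap\dots\cap C_N$. The separating functional $w_n$ lies in $\sum_iL^2(\mathcal F_i)$, which is closed by Theorem 4.1. Choose its sign so that $\langle w_n,f-\bar f\rangle>0$ on the first set, and scale it so that $\|w_n\|_1=1$. Minimizing over $f$ gives
$$\Phi(w_n)<\frac1n,\qquad\text{where }\ \Phi(w):=\int(w^-+w\bar f)=\int\big(w^+\bar f+w^-(1-\bar f)\big).$$

By Theorem 4.1, $w_n=\sum_ia_{i,n}$ with $a_{i,n}$ bounded in $L^1(\mathcal F_i)$. Apply Lemma 3.1 with $p=1$ and $\Omega_n=\Omega$, which we may assume normalized. Since $w=[w_n]\ne0$, some $v:=Y_Iw$ is nonzero. It has representatives $v_n\in\sum_{i\in I}L^1(\mathcal F_i)$, and $v^\pm\le w^\pm$ gives $\operatorname{Lim}\Phi(v_n)=0$.

In $\Phi(v_n)$, we may replace $\bar f$ by the function $g$ of Step 1. With $A:=\{\ell(g)<t/4\}$, we get $\operatorname{Lim}\int_{\Omega\setminus A}|v_n|=0$. Therefore
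$$\|\min(|v|,b_I)\|_1\le\operatorname{Lim}\int_AE_I\rho_n\le4\kappa^2t\operatorname{Lim}\int\rho_n.$$
Letting $t\to0$ shows that $v$ vanishes on $\operatorname{supp}b_I$. But $v$ is nonzero and supported there, a contradiction. ∎

*Proof of Theorem 1.1.* "(i)⇒(ii)", with the stated dependence of $\kappa$, follows from Proposition 2.3 and Theorems 4.1 and 4.2. "(ii)⇒(iii)" is trivial, and "(iii)⇒(i)" is Theorem 4.3.

"(ii)⇒(iv)": The squared lengths of the $N+1$ steps from $f$ to $Tf$ sum to at most $d^2(f,C)-d^2(Tf,C)$. Their lengths sum to at least $\max_id(f,C_i)$. Thus
$$d^2(Tf,C)\le\Big(1-\frac1{(N+1)\kappa^2}\Big)d^2(f,C).$$

"(iv)⇒(i)": Choose $n$ with $M\beta^n\le1/2$. For $f\in C_0$, nonexpansivity gives
$$d(f,C)\le2\|f-T^nf\|\le2n\sum_id(f,C_i).$$
Now apply Theorem 4.3. ∎

## 5. The harvest: Examples

**EXAMPLE 5.1** (continuous models). Suppose $\Omega$ is round and there is a Slater point. By Facts 1.3(ii), the scheme $(*)$ with standard parameters converges linearly. This includes constrained ART and its simultaneous and block versions.

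Every subfamily of $(C_0,\dots,C_N)$ is also linearly regular, by Theorem 1.1 or by Theorem 4.1 and [1, Thm. 5.19]. By [2, §7], projections applied in any order therefore converge in norm, provided each set is used infinitely often.

If there is no Slater point, widening the bounds to $[-\delta,1+\delta]$ creates one, for any $\delta>0$.

**EXAMPLE 5.2** (discrete models). Suppose the $E_i$ commute and there is a Slater point with margin $\delta$. Since $\langle E_ih,E_jh\rangle\ge0$, estimate (4.1) holds with $\gamma=1$. By Example 2.2, the proof of Theorem 4.2 allows $\eta_{j+1}=\delta\eta_j^2/(9N^2)$. This gives
$$\kappa\le2\,(9N^3/\delta)^{2^{N-1}}.$$
The bound applies to multiway tables with $N$ prescribed marginal tables. It also applies to images on $(\mathbb Z/n\mathbb Z)^d$ with prescribed sums over the cosets of $N$ subgroups. In both cases it is *independent of the number of entries*. The margin is needed: for an $n\times n$ table with zero row sums, a single unit entry shows that $\kappa\ge\sqrt n$.

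**REMARK 5.3.** In [1, Thm. 5.27], bounded linear regularity is shown to be generic when the sets themselves vary. If only the image varies, the answer depends on the topology. Let $\Omega$ be round and $V_1\ne\mathbb R^d$.

In the $L^\infty$ norm, the images that give linear regularity contain a dense open subset of $C_0$. In the $L^2$ norm, they form a meagre subset. Indeed, the images admitting margin $\delta$ form a closed set, by weak compactness. This set has empty interior, because setting an image to zero on a thin union of slices destroys every Slater point.

## 6. Without a Slater point: Norm convergence

**Setting.** The views are distinct lines $V_i=\mathbb Rv_i$, the set $C_0$ is $\{0\le f\le1_D\}$, and the parameters are standard.

**Good directions.** An *$I$-switch* $\sigma$ is a finite family of points $p_l\in V_I$ with signs $c_l=\pm1$, whose signs sum to zero on every line parallel to any $v_i$ with $i\in I$. Put
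$$\Delta_\sigma u:=\sum_lc_lu(\cdot+p_l),\qquad A_\sigma:=\bigcap_l(A-p_l).$$
The next lemma is a version of a classical fact on switching components; compare [8].

**LEMMA 6.1.** *Let $|I|\le2$, and let $u\ne0$ be an integrable function with bounded support that is a ghost for each $V_i$, $i\in I$. Then, for some $I$-switch, the set $\{x:c_lu(x+p_l)>0\text{ for all }l\}$ has positive measure.*

*Proof.* For $|I|\le1$, use one or two points and Fubini's theorem. Let $|I|=2$. Again by Fubini's theorem, it suffices to work on a plane parallel to $V_I$ on which $u$ is a nonzero ghost. In coordinates along the two directions, we must find $k$ and a set of positive measure of points $(\xi_1,\eta_1,\dots,\xi_k,\eta_k)$ with
$$u(\xi_l,\eta_l)>0>u(\xi_{l+1},\eta_l)\quad\text{for all }l\text{ modulo }k.$$

Draw $\xi_0$ from the normalized first marginal of $u^+$. Then draw $\eta_l$ with density proportional to $u^+(\xi_l,\cdot)$, and $\xi_{l+1}$ with density proportional to $u^-(\cdot,\eta_l)$. Since $u^+$ and $u^-$ have the same marginals, this chain is stationary. Its finite paths have absolutely continuous laws.

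Let $\mathcal P$ be the set of $(\xi,\xi')$ for which the indicators of $\{u(\xi,\cdot)>0\}$ and $\{u(\xi',\cdot)<0\}$ have positive inner product. Almost surely $(\xi_0,\xi_1)\in\mathcal P$. Since $L^2(\mathbb R)$ is separable, $\mathcal P$ is a countable union of measurable rectangles. One of them, $F\times F'$, contains $(\xi_0,\xi_1)$ with positive probability. By Poincaré recurrence, there is $k\ge2$ such that $\xi_1\in F'$ and $\xi_k\in F$ with positive probability. Then $(\xi_k,\xi_1)\in\mathcal P$, so the values of $\eta_k$ that close the path have positive measure. ∎

*Proof of Theorem 1.2, "(ii)⇒(i)".* The scheme acts separately on the slices parallel to the span of the views. By Fejér monotonicity on each slice and dominated convergence, we may assume this span is $\mathbb R^d$. Then (ii) gives $V_I=\mathbb R^d$ whenever $|I|\ge3$.

Let $f$ be the weak limit of $(x^{(n)})$. Take $g\in C$, expand $\|x^{(n')}-g\|^2\le\|x^{(n)}-g\|^2$ about $f$, and let $n'\to\infty$. This yields
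$$2\sup_{g\in C}\langle x^{(n)}-f,g-f\rangle\le\|x^{(n)}-f\|^2-\lim_{n'}\|x^{(n')}-f\|^2\longrightarrow0.\tag{6.1}$$
Put $h_n:=P_0x^{(n)}-f$ and $h:=[h_n]\in\mathcal B^1$. Since $|h_n|\le1$, Facts 1.3(i) shows that it is enough to prove $h=0$.

Using a countable convex combination, choose $\hat f\in C$ for which $A:=\{0<\hat f<1\}$ has maximal measure. Outside $A$, all points of $C$ agree with $\hat f$ and take values in $\{0,1\}$. There the weakly null functions $h_n$ have a common sign pattern, so $h=1_Ah$.

Let $A^\eta:=\{\eta\le\hat f\le1-\eta\}$. If $g$ is a ghost for all views and $|g|\le1_{A^\eta}$, then $\hat f\pm\eta g\in C$. So (6.1) gives
$$\langle h_n,g\rangle\to0\quad\text{uniformly over such }g.\tag{6.2}$$

By Lemma 3.2(i), it remains to show that $z:=Z_Ih$ vanishes when $|I|\le2$. Fix an $I$-switch $\sigma$. For shifts $s=(s_k)_{k\notin I}$ with $s_k\in V_k$, let $\Delta_s$ be the product of the differences $u\mapsto u-u(\cdot+s_k)$. Let $A'$ be the set of $x$ such that all points entering $\Delta_\sigma\Delta_su(x)$ lie in $A^\eta$.

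If $|\phi|\le1_{A'}$, then $(\Delta_\sigma\Delta_s)^*\phi$ is a ghost for all views and is bounded by a fixed multiple of $1_{A^\eta}$. By (6.2), $\|1_{A'}\Delta_\sigma\Delta_sh_n\|_1\to0$ uniformly in $s$. Also, $|(A^\eta)_\sigma\setminus A'|\to0$ as $s\to0$. Average over $s$ with the Gaussians defining $H_k^t$. Let $t\to0$, then $\eta\to0$, and apply $\prod_{i\in I}M_i$. We obtain
$$1_{A_\sigma}\Delta_\sigma z=0.\tag{6.3}$$

Moreover, $z=1_Az$, so we may take representatives $z_n$ supported in $A$. We also have $\operatorname{Lim}\int z_ng_n=0$ for every uniformly bounded sequence of $V_i$-invariant functions $g_n$. Indeed, this holds for $h$ because $E_ih_n\to0$, and it is preserved by convolutions and limits.

Now let $(g_n)$ be uniformly bounded and $V_I$-invariant. Since $z\in\mathcal B^1$, the sequence $(g_nz_n)$ has a weak limit $u$ in $L^1$ along the ultrafilter. It vanishes outside $A$, is a ghost for each $V_i$ with $i\in I$, and by (6.3) satisfies $\Delta_\sigma u=0$ on $A_\sigma$ for every $I$-switch. Lemma 6.1 forces $u=0$.

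Let $\chi\in L^\infty(V_I)$. Taking for $g_n$ the sign of the inner integral below, we conclude that
$$\operatorname{Lim}\int_{V_I^\perp}\Big|\int_{V_I}z_n(y+v)\chi(v)\,dv\Big|\,dy=0.$$
For $I=\emptyset$, this says $z=0$. Otherwise, $\prod_{i\in I}H_i^t$ is convolution with a Gaussian density $G$ on $V_I$. On bounded sets, the map $v\mapsto G(\cdot-v)\in L^1(V_I)$ is a uniform limit of simple functions. Hence $\prod_{i\in I}H_i^tz=0$, and so $z=\prod_{i\in I}M_iz=0$. ∎

**Bad directions.** Three views can encode systems of equations. This idea comes from discrete tomography [9] and from the theory of three-way tables [7]. We need to fit an infinite system into a bounded region. Its unknowns are $s_k,q_k$ $(k\ge0)$ and $r_k^\pm$ $(k\ge1)$, and its equations, for $k\ge1$, are
$$s_k+s_k-s_{k-1}=0,\qquad r_k^++r_k^--s_{k-1}=0,\qquad q_k+q_k-q_{k-1}-r_k^++r_k^-=0.\tag{6.4}$$
Each unknown occurs at most twice with each sign. Put $\lambda:=0.9$, so that $\lambda^3>1/2$.

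**LEMMA 6.2.** *A bounded part of $W:=V_1+V_2+V_3$ contains disjoint parallelotopes, called cells, each labelled $t$ or $-t$ for some unknown $t$, with the following properties.*

(i) *Each unknown of index $k$ labels a bounded number of cells, with both signs occurring. Their sides are comparable to $\lambda^k$.*

(ii) *If a ghost on $W$ for $V_1,V_2,V_3$ vanishes outside the cells, then its integrals over the cells are given by the labels, for some solution of* (6.4).

(iii) *For every absolutely summable solution of* (6.4), *the function that is constant on each cell, has these integrals, and vanishes elsewhere is such a ghost.*

*Proof.* A *cube* is a family of eight points $p+\sum_{i=1}^3\varepsilon_i\tau_iv_i$, $\varepsilon\in\{0,1\}^3$. The vertex $\varepsilon$ has sign $(-1)^{\varepsilon_1+\varepsilon_2+\varepsilon_3}$.

Give each unknown a cube and each equation a point. Give each occurrence of an unknown its own vertex, of matching sign, in the face $\varepsilon_3=0$ of that unknown's cube. Give each occurrence an intermediate point as well. Join the vertex to the intermediate point, and the latter to the point of the equation, by *connecting cubes* having the joined points as their vertices $000$ and $111$. If $\dim W=2$, each connecting cube retains one free parameter. Call the joined points *nodes*.

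Make the construction self-similar, by taking all parameters of index $k$ to be $\lambda^k$ times fixed ones. Intermediate points and connecting cubes have the index of their equation. Fix $i\le3$ and consider the lines carrying edges parallel to $v_i$, counting edges through a common node as one line. Modulo $V_i$, these lines are points $\lambda^ko$, where $o$ ranges over a finite list of nonzero linear functions of the fixed parameters. The list has:

- four entries for each type of unknown;
- one entry for each type of equation point and of intermediate point;
- two entries for each type of connecting cube, from its edges that contain no node.

No entry is a positive multiple of another. This is clear for the first two kinds. If $\dim W=3$, an entry of the last kind takes one coordinate from each end of its cube, and this pair of coordinates identifies it. If $\dim W=2$, the two entries are the only ones depending on the cube's free parameter, and they do so with opposite nonzero coefficients.

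For generic parameters, the points $\lambda^ko$ $(k\in\mathbb Z)$ are therefore nonzero and distinct. By self-similarity, $\lambda^ko$ is at distance at least a constant times $\lambda^k$ from all the others.

Assign the length $\epsilon\lambda^k$ to the nodes of index $k$ and to the vertices of the cubes of unknowns of index $k$. In any cube, let $\ell_0,\ell_1$ be the lengths at $000$ and $111$. Centre at the vertex $\varepsilon$ the parallelotope whose side parallel to $v_i$ has length $\ell_{\varepsilon_i}$, for $i\le\dim W$. All cubes meeting at a node place the same parallelotope there. The cells are the parallelotopes at the vertices that are not nodes. For small $\epsilon$, cells on different parallel lines have disjoint shadows along these lines. The cells are then disjoint, since each lies on an edge without nodes whose two ends are separated in the other directions.

(ii): The integrals over the cells of any one line sum to zero. The edges without nodes connect all cells of a cube. So these integrals equal the vertex signs times one number, the *value* of the cube. The $v_3$-line through a node carries exactly one cell of each cube meeting there. Hence the signed values at each node sum to zero. It follows that the connecting cubes carry the value of their unknown up to a fixed sign, which defines the labels, and that (6.4) holds. Property (i) is now clear.

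(iii): For each cube, the signed sum of the eight normalized indicators is a ghost for the three views. Multiply by the values and add. The terms at the nodes cancel. ∎

We combine this lemma with the slow rotation underlying Hundal's example [14].

*Proof of Theorem 1.2, "(i)⇒(ii)".* Suppose $v_4\notin W=V_1+V_2+V_3$.

*Step 1: Programs.* Assume first that $N=4$. Use coordinates $(p,z,y)$ along $W$, $v_4$, and a complementary subspace. Let $D$ be the product of the union of the cells, the interval $]0,2[$, and a unit cube in $y$. After a translation and dilation, we may assume $D\subseteq\Omega$.

A *program* consists of step functions $\omega_k:\,]0,1[\,\to\{\pm1\}$ $(k\ge1)$ and a finite set $K$ of positive integers. Put $\phi_k:=\omega_1+\dots+\omega_k$ and $\phi_0:=0$. For $\psi\in L^\infty(0,1)$ and each $z\in\,]0,1[$, the formulas
$$s_k=2^{-k}\psi,\qquad r_k^\pm=1_{\{\omega_k=\pm1\}}s_{k-1},\qquad q_k=2^{-k}\phi_k\psi\tag{6.5}$$
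solve (6.4). For $z\in\,]1,2[$, give each unknown minus its integral over $]0,1[$. Lemma 6.2(iii) turns these solutions into a function $J\psi$ on $D$, which is a ghost for all four views. Since $\lambda^3>1/2$, we have, uniformly over programs,
$$\|J\psi\|_\infty=O(\|\psi\|_\infty),\qquad\|\psi\|=O(\|J\psi\|).\tag{6.6}$$

The *image of the program* is $\bar f=\frac121_D$, except that $\bar f=0$ on the cells labelled

- $\pm q_0$, for $z\in\,]0,1[$;
- $\pm r_k^-$ where $\omega_k(z)=1$, and $\pm r_k^+$ where $\omega_k(z)=-1$;
- $-q_k$, for $k\in K$ and $z\in\,]1,2[$.

Call $\psi$ *admissible* if $\int\phi_k\psi\ge0$ for all $k\in K$. Then the following hold.

(a) If $\psi$ is admissible and $\|J\psi\|_\infty\le\frac12$, then $\bar f+J\psi\in C$.

(b) For each $f\in C$, there is an admissible $\psi$ with $\langle f-\bar f,J\psi'\rangle=\langle J\psi,J\psi'\rangle$ for all $\psi'$.

Statement (a) is immediate. For (b), apply Lemma 6.2(ii) to $f-\bar f$ for almost every $(z,y)$, and average over $y$. For $z\in\,]0,1[$, nonnegativity of $f$ forces the unknowns in the first two items to vanish. So (6.5) holds with $\psi=s_0$. By the fourth view, each unknown has integral zero over $]0,2[$. This gives the identity in (b), and the third item gives admissibility.

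If all $\omega_k$ and $\psi'$ are measurable for a finite algebra, then $\psi$ in (b) may be replaced by its conditional expectation on that algebra.

Every point of $\Omega\setminus D$ lies on a line parallel to $v_1$ or $v_4$ that misses $D$. The data on that line are zero. So $C$ is unchanged if we take $C_0=\{0\le f\le1\}$, and the argument below also proves the last assertion of the theorem.

If $N>4$, treat $l=5,\dots,N$ in turn. Adjoin to $D$ a translate along $v_l$, so distant that no line parallel to $v_1,\dots,v_4$ meets both sets. Extend $J\psi$ by the translate of $-J\psi$, and $\bar f$ by the translate of $1-\bar f$. Rescale again so that $D\subseteq\Omega$. Then $J\psi$ is a ghost for all views, and (6.6), (a), and (b) persist. In (b), average the functions $\psi$ obtained from the copies.

*Step 2: Rotating cones.* Let $e_j$ be the Rademacher functions, and let $\mathcal D_j$ be the algebra generated by $e_1,\dots,e_j$. Fix a large $j_0$. Enumerate lexicographically, as stages $m=0,1,\dots$, the pairs $(j,\tau)$ with $j\ge j_0$ and $\tau\in\{0,2^{-j},\dots,1-2^{-j}\}$. Put
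$$\mathcal K_m:=\operatorname{cone}\{(1-\tau)e_j+\tau e_{j+1},\ e_{j+1}\}.$$
A program *fits stage $m$* if all $\omega_k$ are $\mathcal D_{j+1}$-measurable and its admissible $\mathcal D_{j+1}$-measurable functions form exactly $\mathcal K_m$.

A program fitting stage $m$ can be made to fit stage $m+1$ by changes at indices beyond any given $k_0>\max K$. Indeed, the old inequalities hold on $\mathcal K_{m+1}$, because conditioning on $\mathcal D_{j+1}$ maps this cone into $\mathcal K_m$. The new cone is defined by finitely many inequalities $\int\phi\psi\ge0$ with integer-valued step functions $\phi$. On each atom, $(\phi_k)$ is a walk with steps $\pm1$. We can steer it so that each $2\phi$ in turn equals some $\phi_k$, and put these $k$ into $K$. The same steering produces a program for stage $0$.

As $k_0\to\infty$, the resulting changes in $\bar f$, and in $J\psi$ for fixed $\psi$, tend to $0$ in norm. By nonexpansivity, changing $\bar f$ by $\varepsilon$ in norm changes $x^{(n)}$ by at most $2n\varepsilon$.

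*Step 3: The induction.* Let $\bar f_m$ and $J_m$ refer to the program chosen at stage $m$. By (a) and (6.6), there is a fixed $\vartheta>0$ such that $\bar f_m+\vartheta u$ solves the problem of stage $m$ for every unit vector $u\in J_m\mathcal K_m$. Choose such a vector $u_0$, and put $x^{(0)}:=\bar f_0+\vartheta u_0$ and $n_0:=0$. Let $x_m^{(n)}$ be the iterates from this starting point for the image $\bar f_m$.

We construct programs, increasing times $n_m$, and unit vectors $u_m\in J_m\mathcal K_m$ such that
$$d_m:=\|x_m^{(n_m)}-\bar f_m-\vartheta u_m\|^2\quad\text{satisfies}\quad d_{m+1}\le d_m+O(4^{-j}).\tag{6.7}$$

Given stage $m$, let $f$ be the weak limit of $(x_m^{(n)})_n$. Take $\psi\in\mathcal K_m$ from (b), conditioned on $\mathcal D_{j+1}$. Write $\psi$ in terms of the two generators of $\mathcal K_m$, and replace $\tau$ by $\tau+2^{-j}$. This gives a $\mathcal D_{j+1}$-measurable $\psi'\in\mathcal K_{m+1}$. By (6.6), the angle between $J_m\psi$ and $J_m\psi'$ is $O(2^{-j})$. Also $\|J_m\psi\|\le\|f-\bar f_m\|=O(1)$. Therefore $u:=J_m\psi'/\|J_m\psi'\|$ satisfies
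$$\langle f-\bar f_m,u\rangle\ge\|J_m\psi\|-O(4^{-j})\ge\langle f-\bar f_m,u_m\rangle-O(4^{-j}).$$
If $\psi=0$, take $\psi'=e_{j+1}$; the inequality is then trivial.

For $n\ge n_m$, Fejér monotonicity with respect to $\bar f_m+\vartheta u_m$ gives
$$\|x_m^{(n)}-\bar f_m-\vartheta u\|^2\le d_m+2\vartheta\langle x_m^{(n)}-\bar f_m,u_m-u\rangle.$$
Choose $n_{m+1}>n_m$ so large that the right side is at most $d_m+O(4^{-j})$. Pass to stage $m+1$ as in Step 2, and let $u_{m+1}$ be the normalization of $J_{m+1}\psi'$. Take $k_0\ge m$ so large that (6.7) holds and
$$2n_{m+1}\|\bar f_{m+1}-\bar f_m\|\le2^{-m}.$$

The images $\bar f_m$ converge to an image $\bar f$. Its iterates satisfy $x^{(n_m)}-x_m^{(n_m)}\to0$. There are $2^j$ stages for each $j$, so $\sup_md_m=O(2^{-j_0})$. For large $j_0$, we get
$$\limsup_m\|x^{(n_m)}-\bar f-\vartheta u_m\|\le\vartheta/2.$$

The unit vectors $u_m$ tend weakly to $0$. Indeed, they are uniformly bounded, each $\omega_k$ is eventually fixed, and $e_j\rightharpoonup0$. If $(x^{(n)})$ converged in norm, the upper limit above would be at least $\vartheta$. So $(x^{(n)})$ does not converge in norm. ∎

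**Final remarks.** The constant in Theorem 4.1 comes from a compactness argument, so the rate in Example 5.1 is not explicit. When there is no Slater point, Theorem 1.1 excludes a uniform linear estimate, but individual sequences may still converge linearly. We have not treated divergent beams or inconsistent data, and Theorem 1.1 does not cover domains with corners.
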